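\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}[section]
\newtheorem*{ntn}{Notation}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{\widehat{\underline{b}}}
\newcommand{\bmax}{\widehat{\overline{b}}}

\begin{document}

\title{\textbf{An Elementary Proof of Asymptotic Normality for
Monotonicity-Constrained Estimation in First-Price Auctions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ma, Marmer, Shneyerov and Xu that
their rearrangement-based estimator of the valuation density is asymptotically
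normal, with a variance below that of the unconstrained two-step estimator.
Monotonicity yields an exact formula for the estimator, and this formula
removes all U-statistics and inverse-function expansions from the argument.
The only limit theorems used are the root-$n$ consistency of the empirical
distribution function and Lindeberg's theorem.
\end{abstract}

\section{Introduction}

Equilibrium bids in a first-price auction increase with the bidder's valuation.
The two-step estimator of \citet[GPV, hereafter]{GPV} does not use this shape
restriction, and several ways of imposing it have been proposed; see
\citet{HLMPP}, \citet{LW} and \citet{PS}.

This paper concerns the proposal of \citet[MMSX, hereafter]{MMSX}, who apply
the smooth rearrangement of \citet{DNP} to the estimated inverse bidding
strategy.\footnote{All comparisons with MMSX, and all numbers of their results,
refer to the arXiv version of September 2019.} Their Theorem 1 states that the
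resulting density estimator is asymptotically normal and that rearrangement
lowers the asymptotic variance. Their proof, the only one we know, follows the
analysis of the GPV estimator by \citet[MMS, hereafter]{MMS}. It expands the
second-step kernel at each pseudo valuation and expands the inverse of the
estimated bidding function to second order. This produces two double sums over
the sample, which are handled by Hoeffding decompositions and maximal
inequalities for empirical processes and U-processes. Seven lemmas are needed.

We show that these steps can be avoided. Our proof rests on two observations.
First, the estimated bidding function $\widehat s$ is monotone, so the
empirical CDF of the pseudo valuations is exactly $\widehat G\circ\widehat s$,
where $\widehat G$ is the empirical CDF of the bids. Since $\widehat G$
converges uniformly at the parametric rate, it can be replaced by its limit at
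once, however $\widehat s$ depends on the data. This eliminates both the double
sums and the inverse of $\widehat s$. Second, $\widehat s$ can be linearized by
a single Taylor inequality whose remainder decays away from the point of
interest. A pointwise variance bound then takes the place of sharp uniform
rates, and no derivative of an estimator has to be controlled.

The ingredients have precedents. Comparing a kernel estimator with its mean
through integration by parts and the Kolmogorov distance goes back to
\citet{Nadaraya}. Switching between a monotone function and its inverse is a
standard device in shape-constrained estimation \citep{Groeneboom}. Densities
are estimated by smoothing an estimated CDF in \citet{CJM} and, after
monotonization, in \citet{MW}. For auctions, \citet{MS} and \citet{PS}
construct other estimators that dispense with pseudo valuations. The Taylor
expansion of the smooth rearrangement is due to \citet{DNP}, and the
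localization of rearrangement integrals appears in \citet{AF} and
\citet{Volgushev}. The estimator, the bias and variance formulas, and the idea
of comparing the variances by convexity belong to MMSX. Our contribution is the
shorter route to their theorem.

Section \ref{sec:model} defines the model and the estimator. Section
\ref{sec:asy} derives the exact formula and states the theorem. The complete
proof is in Appendices \ref{app:main} and \ref{app:lemmas}. Appendix
\ref{app:example}, which the proof does not use, shows that a boundary
condition maintained by MMSX cannot be dropped.

\begin{ntn}
Limits are taken as the number of auctions $L$ tends to infinity.
$\one(\cdot)$ is the indicator function, $C$ is a constant that may change from
line to line, and ``w.p.a.1'' means with probability approaching one.
\end{ntn}

\section{The Auction Model and Estimation}\label{sec:model}

There are $L$ auctions with $N\ge2$ bidders each. We use a single index
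$i=1,\dots,n$, where $n\coloneqq NL$. Valuations $V_i$ have CDF $F$ and support
$[\underline v,\overline v]\subseteq\mathbb R_+$. Only the equilibrium bids are
observed:
\begin{equation}\label{eq:s}
B_i=s(V_i),\qquad
s(t)\coloneqq t-\frac{1}{F(t)^{N-1}}\int_{\underline v}^{t}F(u)^{N-1}\dd u .
\end{equation}
Write $G$, $g$ and $[\underline b,\overline b]$ for their CDF, density and
support.

\begin{assumption}[Data Generating Process]\label{as:dgp}
(a) The $V_i$ are i.i.d.\ with density $f$.
(b) $f$ is bounded away from zero on $[\underline v,\overline v]$ and is $C^2$
on $(\underline v,\overline v)$.
(c) $g$ is continuous at $\underline b$.
\end{assumption}

Parts (a) and (b) are Assumption 1 of MMSX. In their Section 2 and Lemma 1,
MMSX also take $g$ to be $C^3$ on the closed support. Part (c) is all that we
retain of this. It holds whenever $f$ is continuous at $\underline v$.

Differentiating \eqref{eq:s} and $G\circ s=F$ gives
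\begin{equation}\label{eq:foc}
s'(t)=(N-1)(t-s(t))\frac{f(t)}{F(t)}>0,\qquad
g(s(t))=\frac{f(t)}{s'(t)}=\frac{F(t)}{(N-1)(t-s(t))}.
\end{equation}
Hence $s$ and $g$ are $C^3$ in the interiors of their domains, and $g$ is
continuous on $[\underline b,\overline b]$. Since $s(t)\ge\underline v$, we also
have $g\ge\inf f/(N-1)>0$. The inverse bidding strategy is
$\xi(b)\coloneqq s^{-1}(b)=b+G(b)/((N-1)g(b))$.

We now recall the estimator. Let $K$ be a kernel, $\widehat G$ the empirical
CDF of the bids, and $\bmin,\bmax$ the smallest and largest bids. The bid
density is estimated by local quadratic minimum contrast
\citep[Chapter 11.3]{BD}. Let $S$ be either $[\underline b,\overline b]$ or
$[\bmin,\bmax]$; the proof covers both choices. Put
$U_b\coloneqq\{u\in[-1,1]:b+h_gu\in S\}$. Then $\widehat g(b)$ is the value at
zero of the polynomial $q$ of degree at most two that minimizes
$\int_{U_b}q^2K-2(nh_g)^{-1}\sum_i(qK)((B_i-b)/h_g)$. By the normal equations,
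\begin{equation}\label{eq:mce}
\widehat g(b)=\frac1{nh_g}\sum_i\kappa_b\Big(\frac{B_i-b}{h_g}\Big),\qquad
\kappa_b\coloneqq p_bK\one_{U_b},
\end{equation}
where $p_b$ is the polynomial of degree at most two with
$\int_{U_b}p_bqK=q(0)$ for all such $q$. When $U_b=[-1,1]$, $\kappa_b$ is a
fixed symmetric kernel $K_g$. It integrates to one, and its moments of orders
one, two and three vanish.

With $\widetilde K(u)\coloneqq\int_{-\infty}^uK$, define
\begin{equation}\label{eq:shat}
\widehat\xi(b)\coloneqq b+\frac{1}{N-1}\frac{\widehat G(b)}{\widehat g(b)},
\qquad
\widehat s(t)\coloneqq\bmin+\int_{\bmin}^{\bmax}
\widetilde K\Big(\frac{t-\widehat\xi(b)}{h_r}\Big)\dd b .
\end{equation}
The pseudo valuations and the rearrangement-based (RGPV) estimator are
\[
\widehat V_i^\dagger\coloneqq\inf\{t\in\mathbb R:\widehat s(t)\ge B_i\},
\qquad
\widehat f_{RGPV}(v)\coloneqq\frac1{nh_f}\sum_i
K\Big(\frac{\widehat V_i^\dagger-v}{h_f}\Big).
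\]
Infinite values of $\widehat\xi$ and $\widehat V_i^\dagger$ are allowed, with
$K(\pm\infty)=0$.

\section{Asymptotic Properties}\label{sec:asy}

\begin{assumption}[Kernel]\label{as:kernel}
$K$ is a symmetric probability density supported on $[-1,1]$ and is $C^1$ on
$\mathbb R$.
\end{assumption}

\begin{assumption}[Bandwidth]\label{as:bw}
$h_f=h_r=h$ and $h_g=h/\lambda$ for a constant $\lambda>0$, where
$Lh^3\to\infty$ and $Lh^7=O(1)$.
\end{assumption}

In the notation of MMSX, $K=K_f=K_r$ and $\lambda=\lambda_f/\lambda_g$. The
equality $h_f=h_r$ is a hypothesis of their theorem.

The function $\widehat s$ is continuous and nondecreasing. Therefore
$\widehat V_i^\dagger\le t$ if and only if $B_i\le\widehat s(t)$. Insert
$x=(\widehat V_i^\dagger-v)/h$ in the identity
$K(x)=-\int K'(u)\one(x\le u)\dd u$, which also holds at $x=\pm\infty$, and
average over $i$. This gives the exact formula
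\begin{equation}\label{eq:exact}
\widehat f_{RGPV}(v)=-\frac1h\int K'(u)\,
\widehat G\big(\widehat s(v+hu)\big)\dd u ,
\end{equation}
from which the proof starts.

To state the result, put $a\coloneqq\lambda s'(v)$ and
\[
\varphi(w)\coloneqq\int K'(u)K_g(w-au)\dd u,\qquad
\psi(w)\coloneqq\iint K'(u)K(u-z)K_g(w-az)\dd z\dd u .
\]
The asymptotic variance of the GPV estimator, found by MMS, and its RGPV
counterpart are
\[
\mathrm V_{GPV}(v)\coloneqq c(v)\int\varphi^2,\qquad
\mathrm V_{RGPV}(v)\coloneqq c(v)\int\psi^2,\qquad
c(v)\coloneqq\frac{F(v)^2f(v)^2}{N(N-1)^2g(s(v))^3}.
\]
With $\mu_2\coloneqq\int u^2K(u)\dd u$, the bias is
\[
\iota(v)\coloneqq\frac{\mu_2h^2}{2}
\Big\{f''(v)+\Big(\frac{fs''}{s'}\Big)'(v)\Big\}.
\]

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:dgp}--\ref{as:bw} hold and let
$v\in(\underline v,\overline v)$. Then
\begin{equation}\label{eq:clt}
(Lh_f^2h_g)^{1/2}\big(\widehat f_{RGPV}(v)-f(v)-\iota(v)\big)
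\to_d\mathrm N\big(0,\mathrm V_{RGPV}(v)\big),
\end{equation}
and $\iota(v)$ can be omitted if $Lh^7\to0$. Moreover,
\begin{equation}\label{eq:ineq}
0<\mathrm V_{RGPV}(v)<\mathrm V_{GPV}(v).
\end{equation}
\end{thm}

\begin{rem}
This is Theorem 1 of MMSX together with the bias expansion in their Remark 3.2.
It is slightly stronger in three respects. The kernel needs one continuous
derivative instead of two Lipschitz ones. The product $Lh^3$ may diverge
arbitrarily slowly. The variance inequality is strict without the unimodality
condition of their Remark 3.3.
\end{rem}

\begin{rem}
MMSX take $h\propto L^{-\gamma}$ and print the range as
$1/7\le\gamma\le1/3$, with no bias term. Theorem \ref{thm:main} gives that
conclusion for $1/7<\gamma<1/3$. At the two endpoints the printed conclusion is
false.

At $\gamma=1/3$, the factor $Lh_f^2h_g$ is constant. Since
$\widehat f_{RGPV}\ge0$, the normalized error is bounded below and cannot have
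a nondegenerate normal limit.

At $\gamma=1/7$, \eqref{eq:clt} applies and shows that the bias must be
subtracted unless $\iota(v)=0$. By \eqref{eq:foc},
$fs''/s'=f'+f/(t-s)-Nf^2/F$. The braces in $\iota(v)$ therefore equal $2f''(v)$
plus a term that is continuous in $f$ for the $C^1$ norm. A $C^1$-small
perturbation of $f$ can change $f''(v)$ by any given amount, so $\iota(v)$ does
not vanish in general.
\end{rem}

\begin{rem}
Assumption \ref{as:dgp}(c) serves only to keep $\widehat\xi$ below $v$ near
$\underline b$. Some condition of this kind is necessary: Appendix
\ref{app:example} gives a distribution that satisfies (a) and (b) and violates
\eqref{eq:clt}.
\end{rem}

\section{Conclusion}

The monotonicity constraint simplifies the analysis of the two-step estimator.
By \eqref{eq:exact}, the RGPV estimator is, up to a negligible error, a smooth
and nonrandom functional of the estimated bidding function. Its limit
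distribution is then that of a single sum of independent variables. We have
treated the pointwise theorem only; the variance estimator and the bootstrap
bands of MMSX are separate results.

\appendix
\part*{Appendix}

We use two classical results. The first is that
$D\coloneqq\sup_b|\widehat G(b)-G(b)|=O_p(n^{-1/2})$ \citep{DKW}. The second is
Lindeberg's theorem in the following form. Suppose that the variables in each
row of a triangular array are independent, centered, and bounded by a constant
that tends to zero. If the variances of the row sums tend to $\sigma^2$, then
the row sums converge in distribution to $\mathrm N(0,\sigma^2)$.

\section{Proof of the Main Result}\label{app:main}

Put $\eps\coloneqq(nh)^{-1/2}$. The normalizing factor in \eqref{eq:clt} is a
constant multiple of $h/\eps$, so terms of order $o_p(\eps/h)$ are negligible.
Assumption \ref{as:bw} gives
\begin{equation}\label{eq:rates}
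\eps=o(h),\qquad h^3=O(\eps),\qquad D=o_p(\eps).
\end{equation}
Fix $\delta>0$ with $[v-\delta,v+\delta]\subset(\underline v,\overline v)$. For
$|z|\le\delta/h$, let $b_z\coloneqq s(v+hz)$ and
\[
e(z)\coloneqq\frac1{nh_g}\sum_i\Big\{K_g\Big(\frac{B_i-b_z}{h_g}\Big)
-\E K_g\Big(\frac{B_i-b_z}{h_g}\Big)\Big\}.
\]
Then $\E e(z)^2\le(nh_g)^{-1}\int K_g(u)^2g(b_z+h_gu)\dd u\le C\eps^2$. By
Markov's inequality,
\begin{equation}\label{eq:e}
\int_{-2}^{2}|e(z)|\dd z=O_p(\eps),\qquad
\int_{-\delta/h}^{\delta/h}\frac{e(z)^2}{1+z^2}\dd z=O_p(\eps^2).
\end{equation}
Finally, let $A\coloneqq G/((N-1)g^2)$ and
$\widetilde s(t)\coloneqq\int K(y)s(t-hy)\dd y$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a function $r$, define
\[
T(r)\coloneqq-\frac1h\int K'(u)\,G\big(r(v+hu)\big)\dd u .
\]
By \eqref{eq:exact},
\begin{equation}\label{eq:replace}
\big|\widehat f_{RGPV}(v)-T(\widehat s)\big|\le\frac Dh\int|K'|=o_p(\eps/h).
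\end{equation}
It remains to study $T(\widetilde s)$ and $T(\widehat s)-T(\widetilde s)$.

\medskip\noindent\emph{Bias.}
Since $s$ is $C^3$ and $K$ is symmetric,
$\widetilde s=s+\frac12\mu_2h^2s''+o(h^2)$ and
$\widetilde s\,'=s'+\frac12\mu_2h^2s'''+o(h^2)$, uniformly near $v$. Using
$g\circ s=f/s'$, we obtain
\[
(G\circ\widetilde s)'=g(\widetilde s)\,\widetilde s\,'
=f+\tfrac12\mu_2h^2(fs''/s')'+o(h^2),
\]
again uniformly near $v$. Integration by parts and a Taylor expansion of $f$
give
\begin{equation}\label{eq:bias}
T(\widetilde s)=\int K(u)(G\circ\widetilde s)'(v+hu)\dd u
=f(v)+\iota(v)+o(h^2).
\end{equation}
The remainder is $o(\eps/h)$ by \eqref{eq:rates}. If $Lh^7\to0$, so is
$\iota(v)$.

\medskip\noindent\emph{Stochastic term.}
By Lemma \ref{lem:s} below and \eqref{eq:e}, uniformly in $|u|\le1$,
\[
(\widehat s-\widetilde s)(v+hu)
=A(b_0)s'(v)\int K(u-z)e(z)\dd z+o_p(\eps)=O_p(\eps).
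\]
Both $\widehat s(v+hu)$ and $\widetilde s(v+hu)$ thus tend to $b_0$ in
probability, uniformly in $u$. By the mean value theorem,
$G(\widehat s)-G(\widetilde s)=(g(b_0)+o_p(1))(\widehat s-\widetilde s)$ at
these points. As $g(b_0)s'(v)=f(v)$,
\begin{align}
T(\widehat s)-T(\widetilde s)
&=-\frac{A(b_0)f(v)}{h}\iint K'(u)K(u-z)e(z)\dd z\dd u+o_p(\eps/h)\notag\\
&=-\frac{A(b_0)f(v)}{nhh_g}\sum_i(Y_i-\E Y_i)+o_p(\eps/h),\label{eq:linear}
\end{align}
where $Y_i\coloneqq\psi_h((B_i-b_0)/h_g)$ and
\[
\psi_h(w)\coloneqq\iint K'(u)K(u-z)
K_g\Big(w-\frac{b_z-b_0}{h_g}\Big)\dd z\dd u .
\]
Only $|z|\le2$ contributes, and $(b_z-b_0)/h_g\to az$ uniformly on that range.
So the functions $\psi_h$ are uniformly bounded, vanish outside a fixed compact
set, and converge to $\psi$. Since
$\E Y_1^j=h_g\int\psi_h(w)^jg(b_0+h_gw)\dd w$ for $j=1,2$, it follows that
$\mathrm{Var}(Y_1)/h_g\to g(b_0)\int\psi^2$. The $Y_i$ are bounded and
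$nh_g\to\infty$, so Lindeberg's theorem gives
\[
(nh_g)^{-1/2}\sum_i(Y_i-\E Y_i)\to_d
\mathrm N\Big(0,\,g(b_0)\int\psi^2\Big).
\]
After multiplication by $(Lh^2h_g)^{1/2}$, \eqref{eq:linear} is therefore
asymptotically normal with mean zero and variance
$N^{-1}A(b_0)^2f(v)^2g(b_0)\int\psi^2=\mathrm V_{RGPV}(v)$. Together with
\eqref{eq:replace} and \eqref{eq:bias}, this proves \eqref{eq:clt}.

\medskip\noindent\emph{Variance comparison.}
The substitution $z=u+y$ shows that $\psi$ is an average of translates of
$\varphi$: $\psi(w)=\int K(y)\varphi(w-ay)\dd y$. Hence
\[
\int\varphi^2-\int\psi^2
=\iint K(y)\{\varphi(w-ay)-\psi(w)\}^2\dd w\dd y\ge0 .
\]
Neither function is zero, because
$\int w\psi(w)\dd w=\int w\varphi(w)\dd w=a\int uK'(u)\dd u=-a$. Equality above
would make two distinct translates of $\varphi$ coincide, which is impossible
for a nonzero function with compact support. This proves \eqref{eq:ineq}.
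\end{proof}

\section{Lemmas}\label{app:lemmas}

Write $\Delta(z)\coloneqq\widehat\xi(b_z)-\xi(b_z)$.

\begin{lem}\label{lem:xi}
Let Assumptions \ref{as:dgp}--\ref{as:bw} hold. Then
\textup{(a)} $\widehat g-g$ and $\widehat\xi-\xi$ are $o_p(1)$ uniformly on
$[\bmin,\bmax]$;
\textup{(b)} uniformly in $|z|\le\delta/h$,
\[
\Delta(z)=-\big(A(b_z)+o_p(1)\big)e(z)+o_p(\eps).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:xi}]
W.p.a.1, the interval $S$ is longer than $2h_g$, so each $U_b$, $b\in S$,
contains $[0,1]$ or $[-1,0]$. Let $\|p_b\|$ be the Euclidean norm of the
coefficients of $p_b$. By the equivalence of norms on quadratic polynomials,
$\|p_b\|^2\le C\int_{U_b}p_b^2K=Cp_b(0)\le C\|p_b\|$. The kernels $\kappa_b$
are therefore uniformly bounded and have uniformly bounded variation.
Integration by parts in \eqref{eq:mce} gives
\begin{equation}\label{eq:nadaraya}
\sup_{b\in S}\Big|\widehat g(b)-\int\kappa_b(u)g(b+h_gu)\dd u\Big|
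\le\frac{CD}{h}=o_p(1).
\end{equation}
Since $\int\kappa_b=1$ and $g$ is uniformly continuous on its support,
$\widehat g-g=o_p(1)$ uniformly on $S$. As $g$ is bounded away from zero, the
rest of (a) follows from
\begin{equation}\label{eq:ratio}
(N-1)(\widehat\xi-\xi)
=\frac{\widehat G-G}{\widehat g}-\frac{G}{g\,\widehat g}\,(\widehat g-g).
\end{equation}

For (b), w.p.a.1 we have $\kappa_{b_z}=K_g$ for all $|z|\le\delta/h$. The first
three moments of $K_g$ vanish and $g$ is $C^3$ in the interior, so Taylor's
theorem gives $\widehat g(b_z)-g(b_z)=e(z)+o(h^3)$ uniformly. Insert this in
\eqref{eq:ratio} and use (a) and \eqref{eq:rates}.
\end{proof}

\begin{lem}\label{lem:s}
Let Assumptions \ref{as:dgp}--\ref{as:bw} hold. Then, uniformly in $|u|\le1$,
\[
(\widehat s-\widetilde s)(v+hu)=A(b_0)s'(v)\int K(u-z)e(z)\dd z+o_p(\eps).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:s}]
W.p.a.1, $[\bmin,\bmax]$ contains $[s(v-\delta),s(v+\delta)]$ and, by Lemma
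\ref{lem:xi}(a), $|\widehat\xi-\xi|\le\delta-2h$ on $[\bmin,\bmax]$. For all
$|t-v|\le h$, the integrand in \eqref{eq:shat} then equals one when
$b\le s(v-\delta)$ and zero when $b\ge s(v+\delta)$. Substituting $b=b_z$ on
the remaining interval,
\begin{equation}\label{eq:local}
\widehat s(v+hu)=s(v-\delta)+h\int_{-\delta/h}^{\delta/h}
\widetilde K\Big(u-z-\frac{\Delta(z)}h\Big)s'(v+hz)\dd z .
\end{equation}
With $\Delta$ replaced by zero, the right-hand side equals
$\widetilde s(v+hu)$, by integration by parts.

For $|u|\le1$ and all real $y$ and $z$,
\begin{equation}\label{eq:taylor}
\big|\widetilde K(u-z-y)-\widetilde K(u-z)+K(u-z)y\big|
\le\frac{Cy^2}{1+z^2}.
\end{equation}
If $|z|\le4$, this is Taylor's theorem. If $|z|>4$, then $K(u-z)=0$, so the
left-hand side is at most one. It vanishes unless $|y|>|z|/2$, and in that case
$y^2/(1+z^2)>1/5$.

Apply \eqref{eq:taylor} in \eqref{eq:local} with $y=\Delta(z)/h$:
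\[
\Big|(\widehat s-\widetilde s)(v+hu)+\int K(u-z)\Delta(z)s'(v+hz)\dd z\Big|
\le\frac Ch\int_{-\delta/h}^{\delta/h}\frac{\Delta(z)^2}{1+z^2}\dd z .
\]
The bound does not depend on $u$. By Lemma \ref{lem:xi}(b), \eqref{eq:e} and
\eqref{eq:rates}, it is $O_p(\eps^2/h)=o_p(\eps)$. The integral on the left
involves only $|z|\le2$, where Lemma \ref{lem:xi}(b) gives, uniformly,
\[
\Delta(z)s'(v+hz)=-\big(A(b_0)s'(v)+o_p(1)\big)e(z)+o_p(\eps).
\]
The first bound in \eqref{eq:e} now completes the proof.
\end{proof}

\section{A Counterexample at the Boundary}\label{app:example}

We show that Theorem \ref{thm:main} fails if Assumption \ref{as:dgp}(c) is
deleted. For $\theta\in(0,1]$, let $F(t)=(t/\overline v)^\theta$ on
$[0,\overline v]$, with $\overline v=1+1/(\theta(N-1))$. Up to scale, this is
the family in Remark 3.3 of MMSX. Parts (a) and (b) of Assumption \ref{as:dgp}
hold, and $G(b)=b^\theta$ on $S=[0,1]$. Take the triweight kernel
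$K(u)\propto(1-u^2)^3$ and $h_g=h=L^{-\gamma}$ with $1/7<\gamma<1/6$. We claim
that for some $\theta<1$ and every interior $v$, the left-hand side of
\eqref{eq:clt} tends to $+\infty$ in probability.

\medskip\noindent\emph{Choice of $\theta$.}
For $x\in[0,1]$, the polynomial $P_x\coloneqq p_{hx}$ corresponds to
$U_{hx}=[-x,1]$. It does not depend on $h$ and is smooth in $x$. Put
\[
\rho_\theta(x)\coloneqq\int_0^2(P_xK)(y-x)\,\theta y^{\theta-1}\dd y .
\]
This function is jointly continuous in $(\theta,x)$ and $C^2$ in $x$, and
$\rho_1\equiv1$. As $\theta\downarrow0$, $\rho_\theta(x)\to P_x(-x)K(x)$. The
limit is negative for $x$ just below one, because $P_1(u)$ is a positive
multiple of $3-11u^2$. We can thus fix $\theta\in(0,1)$ such that
$\rho\coloneqq\rho_\theta$ has minimum zero, attained at some $x_0$.

The function $\rho$ is positive at both endpoints. Under the density
proportional to $(1+u)^{2+\theta}(1-u)^3$ on $[-1,1]$, the mean of $u^2$ is
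$(8-\theta+\theta^2)/((7+\theta)(8+\theta))\le1/7<3/11$, so $\rho(1)>0$. Next,
$\rho(0)=q(0)$, where $q$ is the quadratic for which $(g-q)K$ is orthogonal to
all quadratics on $[0,1]$. Orthogonality forces $q=g$ at three points
$y_1,y_2,y_3\in(0,1)$. Since $g$ is positive, decreasing and convex, Newton's
formula with divided differences gives
$q(0)=g(y_1)-g[y_1,y_2]y_1+g[y_1,y_2,y_3]y_1y_2>0$.

Consequently $x_0\in(0,1)$, and $\rho$ extends to a nonnegative function on
$\mathbb R$ with $|\rho''|\le M$ for some $M$. Taylor's theorem then gives
$(\rho')^2\le2M\rho$, so $\sqrt\rho$ is Lipschitz. For any fixed $\eta>0$ and
small $h$, the set
$E_h\coloneqq\{x\in[x_0,1]:\eta h\le\rho(x)\le2\eta h\}$ therefore has measure
at least $\eta'h^{1/2}$, for some constant $\eta'>0$.

\medskip\noindent\emph{Effect on the estimator.}
The bounds \eqref{eq:replace} and \eqref{eq:nadaraya} do not use Assumption
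\ref{as:dgp}(c). Since now $D=o_p(h^3)$, uniformly in $x\in[0,1]$,
\[
\widehat g(hx)=h^\theta\{\rho(x)/h+o_p(1)\},\qquad
\widehat G(hx)=h^\theta\{x^\theta+o_p(1)\}.
\]
If $\eta$ is small enough, then w.p.a.1 $\bmin\le hx_0$ and
$\widehat\xi(hx)>v+1$ for all $x\in E_h$. On this event,
\[
m(t)\coloneqq\int_{\bmin}^{s(v-\delta)}
\Big\{1-\widetilde K\Big(\frac{t-\widehat\xi(b)}h\Big)\Big\}\dd b
\ge\eta'h^{3/2}\qquad\text{for }|t-v|\le h .
\]
The function $\widehat s_0\coloneqq\widehat s+m$ involves $\widehat\xi$ only on
$[s(v-\delta),\bmax]$, where Lemma \ref{lem:xi} remains valid. It satisfies
\eqref{eq:local}, so the proof of Theorem \ref{thm:main} gives
$T(\widehat s_0)=f(v)+O_p(\eps/h)$.

As $m$ is nonincreasing, $\widehat s\,'\ge\widehat s_0'\ge0$. As
$0<\widehat s\le1$, we also have
$g(\widehat s)\ge(1+m)^{1-\theta}g(\widehat s_0)$. Writing
$T(r)=\int K(u)(G\circ r)'(v+hu)\dd u$, we conclude that
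$T(\widehat s)\ge(1+\eta'h^{3/2})^{1-\theta}T(\widehat s_0)$ w.p.a.1. The claim
follows from \eqref{eq:replace}, because $\iota(v)$ and $\eps/h$ are both
$o(h^{3/2})$ when $\gamma<1/6$.

\end{document}
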